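\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\def\bop{\noindent\textbf{Proof. }}
\def\eop{\hbox{}\nobreak\hfill\vrule width 2mm height 2mm depth 0mm\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When does a control determine its cost? Scalar coupled FBSDEs with a
diffusion coefficient depending on the backward variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: In the control of a coupled forward-backward
stochastic differential equation (FBSDE), the cost is the initial value of the
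backward component. We ask whether this value exists and is unique for every
control. Both components are scalar, the coefficients are bounded, Lipschitz and
possibly random, and the drift $b$ and the diffusion $\sigma$ do not depend on
$z$. If the increments of $b$ in $y$ are dominated by those of $\sigma$, a
solution exists on the given stochastic basis for any horizon, without
monotonicity or ellipticity. If the difference quotients of $\sigma$ in $y$ stay
away from zero, the solution is unique as long as \emph{one} of two Riccati
equations does not explode. The cost is then log-Lipschitz in the initial state,
and may fail to be Lipschitz. When $b,\sigma$ are $C^1$ functions of $y$ alone,
$\sigma'$ does not vanish, the generator is zero and the terminal function is
random, we find the exact critical horizon for uniqueness. Finally, we give an
example with $\sigma=1$ where the Hamilton-Jacobi-Bellman equation has the
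solution $0$, although every control with a single cost pays almost as much as
the null control, whose cost is the horizon $T$.

\smallskip
\noindent\textbf{Keywords:} Forward-backward stochastic differential equations,
admissible control, random coefficients, decoupling field, minimal solution,
Hamilton-Jacobi-Bellman equation.

\section*{Introduction}

Optimal controls for decoupled FBSDEs were constructed in \cite{BGM,BLRT}.
Bahlali, Kebiri, Mezerdi and Mtiraoui \cite{BKMM} study coupled systems with a
uniformly elliptic diffusion. A coupled FBSDE with Lipschitz coefficients can be
ill posed on a long interval \cite{An}. They therefore call a control admissible
when the system has a solution, and they deduce from Delarue's theorem \cite{De}
that constant controls are admissible. This leaves two questions. Which other
controls are admissible? Does an admissible control have only one cost?
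Delarue's theorem does not answer them, because a control makes the coefficients
random.

We show that, for scalar systems, a decisive role is played by the way $\sigma$
varies with the backward variable. We first fix the setting.

Let $T>0$. A reference system is a filtered space
$(\Omega,\mathcal F,\mathbb P,(\mathcal F_s))$ with the usual conditions,
carrying an $m$-dimensional $(\mathcal F_s)$-Brownian motion $W$. On a given
reference system we consider
\begin{equation}\label{eq}
\left\{
\begin{array}{l}
dX_s=b(s,X_s,Y_s)\,ds+\sigma(s,X_s,Y_s)\,dW_s,\\[2pt]
dY_s=-f(s,X_s,Y_s,Z_s)\,ds+Z_s\,dW_s+dM_s,\\[2pt]
X_0=x,\qquad Y_T=\Phi(X_T).
\end{array}\right.
\end{equation}
Here $X$ and $Y$ are real, while $\sigma$ and $Z$ take values in $\R^m$. The
coefficients $b,\sigma,f$ are progressively measurable random functions, and
$\Phi(x)$ is $\mathcal F_T$-measurable. A control is a progressively measurable
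process $u$ with values in a compact metric space $\mathbb U$. The controlled
system is the case $b(s,x,y)=b(x,y,u_s)$, and likewise for $\sigma$ and $f$. We
use three spaces:
\begin{itemize}
\item $\mathcal S^2$, the adapted c\`adl\`ag processes with
$\E\sup_s|Y_s|^2<\infty$;
\item $\mathcal H^2$, the predictable processes with $\E\int|Z_s|^2ds<\infty$;
\item $\mathcal M^2$, the square integrable martingales which start from $0$ and
are orthogonal to $W$.
\end{itemize}

\begin{definition}
A trajectory on an interval is an element $(X,Y,Z,M)$ of
$\mathcal S^2\times\mathcal S^2\times\mathcal H^2\times\mathcal M^2$, with $Y$
bounded, which satisfies the first two lines of \eqref{eq} on that interval. A
solution is a trajectory on $[0,T]$ which also satisfies the third line. Its
cost is $Y_0$. A control is admissible if the controlled system has a solution.
\end{definition}

Our data will be bounded, so the boundedness of $Y$ is automatic for solutions.
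In \cite{BKMM}, $Y$ is required to be continuous. On a general filtration jumps
cannot be excluded, even without coupling. On a Brownian filtration the two
definitions agree.

Let us recall what is known for random coefficients and large $T$. The method of
continuation \cite{HP,PW} needs a monotonicity condition, and Li and Wei
\cite{LW} derive the Hamilton-Jacobi-Bellman (HJB) equation under this
condition. Antonelli and Hamad\`ene \cite{AH} obtain existence for increasing
coefficients. Zhang's condition \cite{Zh} reads
$\partial_yb+\partial_zf\cdot\partial_y\sigma=0$ for \eqref{eq}. The most
general scalar theory is that of Ma, Wu, Zhang and Zhang \cite{MWZZ}; see
\cite{FI,HRT,HL} for extensions. It constructs a \emph{Lipschitz} decoupling
field, that is, a random function expressing $Y_s$ in terms of $X_s$. The slope
of this field is bounded from above and from below by two Riccati-type ODEs, and
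both must be non-explosive.

Our objective is to go past the explosion of the slope. The mechanism is the
following. Where the field is steep, two nearby forward trajectories have very
different values of $Y$ relative to their distance. The drift separates them at
a large rate. If $\sigma$ also feels this difference, their distance has a large
relative volatility. For a concave function of the distance, the It\^o term then
beats the drift. Two difficulties remain. First, a modulus of continuity in $x$
gives no compactness in $\omega$, so we need a monotone approximation. Second,
such a modulus does not give uniqueness, which in fact can fail.

Some of our tools have precedents. Tsuchiya \cite{Ts} combines a H\"older
decoupling function with the Yamada--Watanabe argument \cite{YW}, for a class of
driftless equations with smooth deterministic coefficients. Minimal solutions of
BSDEs are built by inf-convolution of the generator in \cite{LS}. Comparing the
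difference of two solutions with a concave barrier is Kruzhkov's doubling of
variables; see \cite{AC}. To our knowledge, the four theorems below are new.

Section 1 states the results, Section 2 proves them, and the appendix contains
the proofs of two lemmas.

\medskip
\noindent\textbf{Assumption (A).} The functions $b,\sigma,f,\Phi$ are bounded by
a constant $K$ and are $K$-Lipschitz in each of the variables $x,y,z$.

\smallskip
Every solution then satisfies $|Y|\le\Lambda:=\|\Phi\|_\infty+T\|f\|_\infty$.
The next assumptions are required for all $(s,\omega,x,z)$, but only for
$y,y'\in[-\Lambda,\Lambda]$.

\medskip
\noindent\textbf{Assumption (B).} There is a constant $L$ such that
\[
|b(s,x,y)-b(s,x,y')|\le L\,|\sigma(s,x,y)-\sigma(s,x,y')|.
\]

Fix a closed ball $\Theta\subset\{\theta\in\R^m:|\theta|\le K\}$ such that each
increment $f(s,x,y,z)-f(s,x,y,z')$ equals $\theta\cdot(z-z')$ for some
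$\theta\in\Theta$. The full ball always works, and $\Theta=\{0\}$ works if $f$
does not depend on $z$. Let $K_x$ be a common Lipschitz constant in $x$ of the
functions $b+\theta\cdot\sigma$, $\theta\in\Theta$. Let $K_y$ be a Lipschitz
constant of $f$ in $y$.

\medskip
\noindent\textbf{Assumption (C).}
\begin{itemize}
\item \textbf{(C1)} There is $\kappa>0$ such that
$|\sigma(s,x,y)-\sigma(s,x,y')|\ge\kappa|y-y'|$.
\item \textbf{(C2)} There are a sign $\iota\in\{-1,1\}$ and constants
$g,h,k\ge0$ such that the functions
\[
x\mapsto\iota\Phi+hx,\qquad x\mapsto\iota f+kx,\qquad
y\mapsto\iota(b+\theta\cdot\sigma)+gy\quad(\theta\in\Theta)
\]
are nondecreasing, and the following equation has a solution on $[0,T]$:
\begin{equation}\label{ric}
-\dot p=k+(K_x+K_y)p+gp^2,\qquad p(T)=h.
\end{equation}
\end{itemize}

Under (A), assumption (B) holds for any $\sigma$ if $b$ does not depend on $y$,
and for any $b$ if (C1) holds. The two signs in (C2) correspond to the two ODEs
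of \cite{MWZZ}, in a simplified form, and we ask for only one of them. In
particular (C2) holds for every $T$ in each of the following cases.
\begin{itemize}
\item[(a)] $f$ does not depend on $z$, and $b$ is always nondecreasing, or
always nonincreasing, in $y$. Take $g=0$.
\item[(b)] $\Phi$ and $f$ are both nondecreasing, or both nonincreasing, in $x$.
Take $h=k=0$.
\end{itemize}

\noindent\textit{The Hamilton-Jacobi-Bellman equation}

For the controlled system with deterministic $\Phi$, this equation is
\begin{equation}\label{hjb}
\partial_tV+\inf_{u\in\mathbb U}\Big\{\tfrac12|\sigma|^2\partial_{xx}V
+b\,\partial_xV+f(x,V,\sigma\partial_xV,u)\Big\}=0,\qquad V(T,\cdot)=\Phi,
\end{equation}
where $b$ and $\sigma$ are evaluated at $(x,V,u)$.

\section{The main results}

All the statements hold on every reference system, and the filtration is never
enlarged. We set
\[
\ell(r):=r+r\log(1+1/r)\quad(r>0),\qquad \ell(0):=0 .
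\]
We write $\Lip_t(N)$ for the set of bounded
$\mathcal F_t\otimes\mathcal B(\R)$-measurable functions which are $N$-Lipschitz
in $x$.

\begin{theorem}\label{exist}
Assume \textbf{(A)} and \textbf{(B)}, and let $T>0$ be arbitrary. For each $x$,
equation \eqref{eq} has two solutions, possibly equal, whose costs
$\underline J(x)$ and $\overline J(x)$ satisfy
\[
\underline J(x)\le Y_0\le\overline J(x)\quad\text{a.s., for every solution
started from }x .
\]
For each $\alpha\in(0,1)$ there is $C=C(\alpha,K,L,T)$ such that
$|\underline J(x)-\underline J(x')|\le C|x-x'|^\alpha$ a.s., and the same holds
for $\overline J$. In particular, if a controlled system satisfies \textbf{(A)}
and \textbf{(B)} uniformly in $u\in\mathbb U$, then every control is admissible.
\end{theorem}

\begin{theorem}\label{uniq}
Assume \textbf{(A)} and \textbf{(C)}. For each $x$, equation \eqref{eq} has
exactly one solution. Its cost $J(x)$ satisfies
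$|J(x)-J(x')|\le B\,\ell(|x-x'|)$ a.s., where $B$ depends only on $T$ and on the
constants in the assumptions.
\end{theorem}

The next theorem shows that the horizon allowed by (C2) and the modulus $\ell$
are both sharp.

\begin{theorem}\label{sharp}
Let $m=1$ and $f=0$. Let $b,\sigma$ be bounded deterministic $C^1$ functions of
$y$ alone, with bounded derivatives, and suppose that $\sigma'$ never vanishes.
Put $g_\pm:=\sup_y\max(\pm b'(y),0)$ and let $h>0$.

$(i)$ If $hT\min(g_+,g_-)<1$, then \eqref{eq} has exactly one solution for every
$x$ and every $\Phi\in\Lip_T(h)$.

$(ii)$ If $hT\min(g_+,g_-)>1$, there is $\Phi\in\Lip_T(h)$ for which \eqref{eq}
has two solutions started from $x=0$ with different costs.

$(iii)$ If $hT\min(g_+,g_-)<1<hT\max(g_+,g_-)$, there are $\Phi\in\Lip_T(h)$,
$c>0$ and nonzero points $x_j\to0$ such that $J(x_j)-J(0)\ge c\,\ell(|x_j|)$
a.s.
\end{theorem}

In this class, uniqueness for all horizons and all bounded Lipschitz random
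terminal functions is therefore equivalent to the monotonicity of $b$. The
critical horizon is $1/(h\min(g_+,g_-))$. The ODEs of \cite{MWZZ} give
$1/(h\max(g_+,g_-))$, and by $(iii)$ no method based on a Lipschitz decoupling
field covers the horizons in between.

Our last result shows that ellipticity cannot replace (C1), and that discarding
the controls with several costs changes the value of the problem. Let $m=1$, let
$\mathbb U$ be the closed unit disc, and let $n>16/T^2$. Let $b$ be smooth,
Lipschitz and nondecreasing, with $|b|\le3T$ and $b(y)=y$ on $[-2T,2T]$. For
$|\eps|<1/(3T)$ consider the data
\begin{equation}\label{ex}
b=b(y),\qquad \sigma=1+\eps b(y),\qquad
f=1-u^1\cos nx-u^2\sin nx,\qquad\Phi=0 .
\end{equation}

\begin{theorem}\label{gap}
The data \eqref{ex} satisfy all the assumptions of \cite{BKMM}, and $V\equiv0$
solves \eqref{hjb}. Fix $x\in\R$.

$(i)$ If $\eps\ne0$, every control has exactly one solution. The least cost is
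$0$, and it is attained.

$(ii)$ If $\eps=0$, some control has a solution of cost $0$, but \emph{every}
control has a solution with $Y_0\ge T-4/\sqrt n$ a.s. The essential infimum of
the cost over the controls having a single cost lies in $[T-4/\sqrt n,\,T]$.
\end{theorem}

To prove Theorem \ref{exist}, we solve the system on short intervals and replace
the terminal function at each step by its largest Lipschitz minorant with a
prescribed constant. The resulting fields increase to the minimal cost. Theorem
\ref{uniq} rests on an explicit barrier. The examples of Theorem \ref{sharp} are
built forward in time, and Theorem \ref{gap} uses a variational problem.

\section{Proof}

Assumption (A) is in force throughout. The letter $C$ denotes constants which
may vary.

\subsection{The difference of two trajectories}

Take two trajectories $(X,Y,Z,M)$ and $(X',Y',Z',M')$ on $[t_0,t_1]$, and put
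\[
D:=X-X',\qquad G:=Y-Y'.
\]
Choose a progressively measurable process $\theta$ with values in $\Theta$ such
that
\[
f(s,X_s,Y_s,Z_s)-f(s,X_s,Y_s,Z'_s)=\theta_s\cdot(Z_s-Z'_s).
\]
One can take the centre of $\Theta$ plus a suitable multiple of $Z_s-Z_s'$. For
$v\in\R$ set
\begin{align*}
\Sigma_s(v)&:=\sigma(s,X_s,Y'_s+v)-\sigma(s,X'_s,Y'_s),\\
\mu_s(v)&:=b(s,X_s,Y'_s+v)-b(s,X'_s,Y'_s)+\theta_s\cdot\Sigma_s(v),\\
\varphi_s(v)&:=f(s,X_s,Y'_s+v,Z'_s)-f(s,X'_s,Y'_s,Z'_s).
\end{align*}
With $C_0:=K+K^2$ we have
\begin{equation}\label{lin}
|\Sigma_s(v)|,\ |\mu_s(v)|,\ |\varphi_s(v)|\ \le\ C_0(|D_s|+|v|).
\end{equation}
Let $\mathbb Q$ be the Girsanov measure under which
$\widetilde W=W-\int\theta\,ds$ is a Brownian motion. Since $M-M'$ is orthogonal
to $W$, it remains a local martingale under $\mathbb Q$. Hence
\begin{equation}\label{diff}
dD_s=\mu_s(G_s)\,ds+\Sigma_s(G_s)\,d\widetilde W_s,\qquad
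dG_s=-\varphi_s(G_s)\,ds+d\mathcal N_s,
\end{equation}
where $\mathcal N$ is a bounded $\mathbb Q$-martingale.

\begin{lemma}\label{barrier}
Let $w(s,r)\ge0$ be of class $C^{1,2}$ on $[t_0,t_1]\times\R$, with $w_r$ and
$w_{rr}$ bounded. Evaluating $w$ and its derivatives at $(s,D_s)$, put
\[
\mathcal Lw:=\varphi_s(w)+\partial_sw+\mu_s(w)\,w_r
+\tfrac12|\Sigma_s(w)|^2w_{rr}.
\]
Suppose that $G_{t_1}\le w(t_1,D_{t_1})$ and that $\mathcal Lw\le0$ on the set
$\{G_s>w(s,D_s)\}$. Then $G_s\le w(s,D_s)$ on $[t_0,t_1]$.
\end{lemma}

\bop Let $H_s:=G_s-w(s,D_s)$. By \eqref{diff}, $H+\int a_s\,ds$ is a
$\mathbb Q$-local martingale, where
\[
a_s=\varphi_s(G_s)+\partial_sw+\mu_s(G_s)w_r+\tfrac12|\Sigma_s(G_s)|^2w_{rr}.
\]
The functions $\varphi_s,\mu_s,|\Sigma_s|^2$ are uniformly Lipschitz. So
$a_s\le\mathcal Lw+CH_s\le CH_s$ on $\{H_s>0\}$. By the Meyer--Tanaka formula,
$H^+-\int1_{\{H_{s-}>0\}}dH_s$ is nondecreasing. Thus $e^{Cs}H_s^+$ is a local
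submartingale. It is bounded, because $H^+\le|G|$, and it vanishes at $t_1$.
Hence it vanishes identically. \eop

The next lemma is the classical short time theory \cite{An,De,MWZZ}, in the form
we need. It is proved in Appendix A for a general filtration.

\begin{lemma}\label{short}
There is $c_0=c_0(K)>0$ such that the following holds whenever $N\ge1$,
$\Psi\in\Lip_{t_1}(N)$ and $0\le t_1-t_0\le c_0N^{-2}$.

$(i)$ If two trajectories on $[t_0,t_1]$ satisfy $Y_{t_1}\le\Psi(X_{t_1})$ and
$Y'_{t_1}\ge\Psi(X'_{t_1})$, then $G\le2N|D|$.

$(ii)$ For each $\xi\in L^2(\mathcal F_{t_0})$ there is a unique trajectory with
$X_{t_0}=\xi$ and $Y_{t_1}=\Psi(X_{t_1})$. There are functions
$S_{t,t_1}\Psi\in\Lip_t(2N)$, independent of $(t_0,\xi)$, such that
$Y_t=S_{t,t_1}\Psi(X_t)$ a.s.\ for each $t\in[t_0,t_1]$.
\end{lemma}

By $(i)$, $S_{t,t_1}$ preserves order on $\Lip_{t_1}(N)$, and any trajectory
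satisfies
\begin{equation}\label{super}
Y_{t_1}\ge\Psi(X_{t_1})\quad\Longrightarrow\quad Y_t\ge S_{t,t_1}\Psi(X_t).
\end{equation}
Also $\|S_{t,t_1}\Psi\|_\infty\le\|\Psi\|_\infty+(t_1-t)\|f\|_\infty$.

Assumption (B) enters through the following consequence. For
$|y|,|y'|\le\Lambda$ and some $C_1=C_1(K,L)$,
\begin{equation}\label{dom}
|b(s,x,y)-b(s,x',y')|\le C_1\big(|x-x'|+|\sigma(s,x,y)-\sigma(s,x',y')|\big).
\end{equation}
Let $[\Psi]_\alpha$ be the essential supremum over $\omega$ of the
$\alpha$-H\"older seminorm of $\Psi$. The point of the next lemma is that the
rate $\lambda$ does not depend on $N$.

\begin{lemma}\label{holder}
Assume \textbf{(B)} and let $\alpha\in(0,1)$. There is
$\lambda=\lambda(\alpha,K,L)$ such that, in the setting of Lemma \ref{short}, if
$\|\Psi\|_\infty+(t_1-t)\|f\|_\infty\le\Lambda$, then
\[
1+[S_{t,t_1}\Psi]_\alpha\le e^{\lambda(t_1-t)}\,(1+[\Psi]_\alpha).
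\]
\end{lemma}

\bop Consider the trajectories with terminal function $\Psi$ started at time $t$
from $x>x'$. Since $|G|\le2N|D|$, we can write
$dD=D(\beta\,ds+\gamma\,d\widetilde W)$ with bounded $\beta$ and $\gamma$. In
particular $D>0$. By \eqref{dom}, $|\beta|\le C_2(1+|\gamma|)$ with $C_2=C_1+K$.
The drift of $D^\alpha$, divided by $D^\alpha$, is
\[
\alpha\beta-\tfrac12\alpha(1-\alpha)|\gamma|^2\le
\lambda_0:=C_2+\frac{C_2^2}{2(1-\alpha)} .
\]
Therefore
$\E^{\mathbb Q}[D_s^\alpha\,|\,\mathcal F_t]\le e^{\lambda_0(s-t)}(x-x')^\alpha$.
As $f$ is bounded and Lipschitz, $|\varphi_s(G_s)|\le K|G_s|+2KD_s^\alpha$.
Equation \eqref{diff} and Gronwall's lemma give
\[
|G_t|\le e^{(K+\lambda_0)(t_1-t)}\big([\Psi]_\alpha+2K(t_1-t)\big)(x-x')^\alpha .
\]
We may take $\lambda=3K+\lambda_0$. \eop

\begin{lemma}\label{yw}
Assume \textbf{(B)}. Let $Y,Y'\in\mathcal S^2$ be bounded by $\Lambda$, and let
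$X,X'$ solve the corresponding forward equations on $[0,T]$ with $X_0=X_0'$. For
a constant $H>0$ put $e_s:=(|G_s|-H|D_s|^{4/5})^+$. Then, for all $s\le T$ and
$\eps\in(0,1]$,
\[
\big(\E|D_s|^{1/2}\big)^2\le C\Big(\eps^{3/5}
+\eps^{-1}\Big(\E\int_0^Te_r^4\,dr\Big)^{1/2}\Big),\qquad C=C(K,L,T,H).
\]
\end{lemma}

\bop Write $\Sigma=\sigma(s,X,Y)-\sigma(s,X',Y')$. Then
$|\Sigma|\le2K|D|^{4/5}+K|G|\le C(|D|^{4/5}+e)$. By \eqref{dom}, the drift of
$D$ under $\mathbb P$ can be written $\beta+\vartheta\cdot\Sigma$ with
$|\beta|\le C_1|D|$ and $|\vartheta|\le C_1$. Remove the second term by a
Girsanov change of measure from $\mathbb P$ to $\mathbb P'$. The function
$\phi(r)=\sqrt{r^2+\eps^2}$ satisfies $|\phi'|\le1$, $\phi''\le\eps^{-1}$ and
$|r|^{8/5}\phi''\le\eps^{3/5}$. It\^o's formula and Gronwall's lemma give
\[
\E'|D_s|\le C\Big(\eps^{3/5}+\eps^{-1}\E'\int_0^Te_r^2\,dr\Big).
\]
The densities $d\mathbb P'/d\mathbb P$ and $d\mathbb P/d\mathbb P'$ have second
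moments at most $e^{C_1^2T}$, under $\mathbb P$ and $\mathbb P'$ respectively.
We conclude by the Cauchy--Schwarz inequality. \eop

\subsection{Construction of a monotone approximation}

Assume (B). For a bounded continuous $\Psi$ let
\[
\Pi_N\Psi(x):=\inf_{r\in\R}\{\Psi(x+r)+N|r|\}
\]
be its largest $N$-Lipschitz minorant. The map $\Pi_N$ increases neither
$\|\cdot\|_\infty$ nor $[\,\cdot\,]_\alpha$, and
\begin{equation}\label{proj}
0\le\Psi-\Pi_N\Psi\le\sup_{r\ge0}\big([\Psi]_{4/5}\,r^{4/5}-Nr\big)
\le[\Psi]_{4/5}^5\,N^{-4}.
\end{equation}
Fix an integer $n_0\ge T/c_0$. For $n\ge0$ consider the grid $t_i=iT/(n_04^n)$,
whose mesh is at most $c_0(2^n)^{-2}$. Define, backward in time,
\[
\Psi^n_T:=\Phi,\qquad
\Psi^n_t:=S_{t,t_{i+1}}\Pi_{2^n}\Psi^n_{t_{i+1}}\quad
\text{for }t\in[t_i,t_{i+1}).
\]
Then $\|\Psi^n_t\|_\infty\le\|\Phi\|_\infty+(T-t)\|f\|_\infty$. Since
$[\Phi]_\alpha\le2K$, Lemma \ref{holder} yields
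\begin{equation}\label{unif}
[\Psi^n_t]_\alpha\le H_\alpha:=e^{\lambda T}(1+2K)\qquad\text{for all }n,t .
\end{equation}

\begin{lemma}\label{mono}
For every $t$ and $n$ we have $\Psi^n_t\le\Psi^{n+1}_t$ a.s. Moreover, every
solution of \eqref{eq} satisfies $Y_t\ge\Psi^n_t(X_t)$ a.s.
\end{lemma}

\bop We argue backward over the cells $[s,s')$ of the grid of level $n+1$.
Suppose that $\Psi^n_{s'}\le\Psi^{n+1}_{s'}$, which is true for $s'=T$. Let
$[t_i,t_{i+1})$ be the cell of level $n$ containing $[s,s')$, and put
\[
\Psi:=S_{s',t_{i+1}}\Pi_{2^n}\Psi^n_{t_{i+1}}\in\Lip_{s'}(2^{n+1}).
\]
This function equals $\Psi^n_{s'}$ if $s'<t_{i+1}$, and $\Pi_{2^n}\Psi^n_{s'}$
otherwise. In both cases it is a $2^{n+1}$-Lipschitz minorant of
$\Psi^{n+1}_{s'}$. So $\Psi\le\Pi_{2^{n+1}}\Psi^{n+1}_{s'}$. For $t\in[s,s')$,
uniqueness in Lemma \ref{short} gives $\Psi^n_t=S_{t,s'}\Psi$. As $S_{t,s'}$
preserves order, $\Psi^n_t\le\Psi^{n+1}_t$.

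The second assertion follows by backward induction from \eqref{super} and
$\Pi_N\Psi\le\Psi$. \eop

\subsection{Passing to the limit}

\noindent\textbf{Proof of Theorem \ref{exist}.} Start from $x$ and solve the
system successively on the cells $[t_i,t_{i+1}]$, with terminal functions
$\Pi_{2^n}\Psi^n_{t_{i+1}}$. Pasting the pieces, we get $(X^n,Y^n,Z^n,M^n)$ which
satisfies the forward equation, with $Y^n_t=\Psi^n_t(X^n_t)$ a.s.\ for each $t$,
and
\[
dY^n_s=-f(s,X^n_s,Y^n_s,Z^n_s)\,ds+Z^n_s\,dW_s+dM^n_s+dR^n_s .
\]
Here $R^n$ is the adapted step process which starts from $0$ and jumps by
$(\Psi^n_{t_i}-\Pi_{2^n}\Psi^n_{t_i})(X^n_{t_i})$ at each $t_i>0$. By
\eqref{proj} and \eqref{unif},
\begin{equation}\label{err}
0\le R^n\le n_04^n\,H_{4/5}^5\,16^{-n}\longrightarrow0 .
\end{equation}

Apply Lemma \ref{yw} to $(X^n,Y^n)$ and $(X^{n'},Y^{n'})$, with $H=H_{4/5}$. For
each $s$,
\[
e_s\le|\Psi^n_s(X^n_s)-\Psi^{n'}_s(X^n_s)|\quad\text{a.s.}
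\]
Almost surely the sequence $(\Psi^n_s)_n$ is nondecreasing, bounded and
equicontinuous, so it converges locally uniformly. The variables $X^n_s$ are
bounded in $L^2$. Hence $e_s\to0$ in probability as $n,n'\to\infty$. Since
$e\le2\Lambda$, we get $\E\int_0^Te_s^4ds\to0$. Lemma \ref{yw} now shows that
$X^n_s-X^{n'}_s\to0$ in probability, and so does $Y^n_s-Y^{n'}_s$. By bounded
convergence, $b(s,X^n_s,Y^n_s)$ and $\sigma(s,X^n_s,Y^n_s)$ are Cauchy in
$L^2(ds\otimes d\mathbb P)$. Thus $X^n$ converges in $\mathcal S^2$ to a process
$X$.

Let $(Y,Z,M)$ solve the Lipschitz BSDE with terminal value $\Phi(X_T)$ and
generator $f(s,X_s,y,z)$; see \cite[Section 5]{EPQ}. The process $Y^n-R^n$
solves the BSDE with terminal value $\Phi(X^n_T)-R^n_T$ and generator
$f(s,X^n_s,y+R^n_s,z)$. By \eqref{err} and the $L^2$ stability of Lipschitz
BSDEs, $Y^n\to Y$ in $\mathcal S^2$. We can therefore pass to the limit in the
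forward equation, and $(X,Y,Z,M)$ solves \eqref{eq}.

Its cost is $\underline J(x)=\lim_n\Psi^n_0(x)$. This cost is minimal by Lemma
\ref{mono} and H\"older continuous by \eqref{unif}. The maximal solution is
obtained by applying the result to the system satisfied by $(X,-Y,-Z,-M)$. \eop

\subsection{Uniqueness}

\begin{proposition}\label{main}
Assume \textbf{(C)}. There is a constant $B$, depending only on $T$ and on the
constants in the assumptions, with the following property. Let $(X,Y,Z,M)$ be a
trajectory on $[0,T]$ with $|Y|\le\Lambda$ and $Y_T\le\Phi(X_T)$. Let
$(X',Y',Z',M')$ be a solution, started from any point. Then $G\le B\,\ell(|D|)$
on $[0,T]$.
\end{proposition}

We would like to use the barrier $p(s)r^-+B\ell(r^+)$, but it has a convex
corner at $r=0$. We round off the corner at a scale $\eta$. To pay for this, we
let the rounded part widen and move towards the Lipschitz side as time runs
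backward. The speed required turns out to satisfy Osgood's condition.

\smallskip
\bop Replacing $X$ by $-X$ if necessary, we assume $\iota=1$. Let $p\ge0$ solve
\eqref{ric} and put $\bar p=\max p$. We shall use that $\ell$ is increasing and
concave, with
\[
r\le r\ell'(r)\le\ell(r)\le2r\ell'(r),\qquad \ell''(r)=-\frac1{r(1+r)^2}.
\]
The function $\chi(\xi):=1+\log(1+e^\xi)$ satisfies $0<\chi'<1$, $\chi''>0$ and
\[
1+\xi^+\le\chi\le2+\xi^+,\quad \chi-\xi\chi'\ge1,\quad \xi^-\chi'\le1,\quad
\xi^2\chi''\le C,\quad(1+\xi^+)^2\chi''\le C\chi' .
\]

\textit{Step 1. The barrier.} Put $C_3:=2C_0(1+\bar p)+\max|\dot p|$ and
\[
B:=\max\big\{2\bar p+2,\ 2K,\ 4\Lambda,\ 4K/\kappa,\
128(C_3+4C_0)/\kappa^2\big\}.
\]
Let $\eps>0$, and let $B'>0$ be a constant to be chosen. Define $\eta(s)$ by
$\dot\eta=-B'\ell(\eta)$, $\eta(T)=\eps$, and set
\[
\rho:=\ell(\eta)\ge\eta,\qquad \xi:=\frac{r+\rho}{\eta},\qquad
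q:=\eta\,\chi(\xi),\qquad w(s,r):=-p(s)\,r+B\,\ell(q).
\]
As $q\ge\eps$, the derivatives $w_r$ and $w_{rr}$ are bounded. For $r\le0$ we
have $w\ge p|r|$. For $r\ge0$ we have $q\ge r$, so
\begin{equation}\label{right}
w\ge\tfrac B2\ell(q)\ge\tfrac B2\,q\ge\tfrac B2\,r .
\end{equation}
Hence $w\ge0$, and
$G_T\le\Phi(X_T)-\Phi(X'_T)\le KD_T^++hD_T^-\le w(T,D_T)$.

Since $\dot\eta=-B'\rho$ and $\dot\rho=-B'\rho\,\ell'(\eta)\le-B'\rho^2/(2\eta)$,
\[
\partial_sq=\dot\rho\,\chi'+\dot\eta\,(\chi-\xi\chi')\le-\tfrac12B'\,\Gamma,
\qquad\text{where }\ \Gamma:=\rho+\frac{\rho^2}{\eta}\chi' .
\]
Write $\nu:=B\ell'(q)$, $r=D_s$, and $\Sigma,\mu,\varphi$ for
$\Sigma_s(w),\mu_s(w),\varphi_s(w)$. Then
$\mathcal Lw=I_1+I_2+I_3+\nu\,\partial_sq$, where
\[
I_1=\varphi-\dot p\,r-p\mu,\qquad
I_2=\nu\chi'\mu+\tfrac12|\Sigma|^2B\ell''(q)\chi'^2,\qquad
I_3=\frac{\nu\,|\Sigma|^2\chi''}{2\eta}.
\]
We claim that on $\{G_s>w\}$
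\begin{equation}\label{claim}
I_1+I_2+I_3\le C\,\nu\,\Gamma,\qquad
\text{with $C$ independent of $B'$ and $\eps$.}
\end{equation}
On this set $Y'_s+w$ lies between $Y'_s$ and $Y_s$. So $w\le2\Lambda$, and (C)
may be applied.

\textit{Step 2. The term $I_3$.} By concavity,
\begin{equation}\label{conc}
\ell(q)\le\chi\rho\le(2+\xi^+)\rho .
\end{equation}
Also $|r|\le\rho+\eta|\xi|$. So \eqref{lin} gives
$|\Sigma|\le C(\rho(1+\xi^+)+\eta\xi^-)$, and
\[
I_3\le C\nu\Big(\frac{\rho^2}\eta(1+\xi^+)^2\chi''+\eta\,\xi^2\chi''\Big)
\le C\nu\Gamma .
\]

\textit{Step 3. The terms $I_1,I_2$ for $r\ge0$.} Here $\chi'\ge\frac12$. From
\eqref{right} and the choice of $B$ we get $r\le q\le w$, $q\le1$ and
$\nu\le B\ell(q)/q\le2w/q$. By (C1), $|\Sigma|\ge\kappa w-Kr\ge\kappa w/2$. By
\eqref{lin}, $|\mu|$ and $|\varphi|$ are at most $2C_0w$, so
$I_1\le C_3w\le C_3w^2/q$. Since $\ell''(q)\le-1/(4q)$,
\[
I_1+I_2\le\Big(C_3+4C_0-\frac{B\kappa^2}{128}\Big)\frac{w^2}q\le0 .
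\]

\textit{Step 4. The terms $I_1,I_2$ for $r<0$.} Here $w=p|r|+B\ell(q)$ and
$q\le2\eta+\rho\le3\rho$. By (C2), $\varphi\le K_yw+k|r|$ and
$-\mu\le gw+K_x|r|$. Using \eqref{ric}, we find
\begin{align*}
I_1&\le\big(\dot p+k+(K_x+K_y)p+gp^2\big)|r|+(K_y+gp)B\ell(q)\\
&\le2(K_y+g\bar p)\,\nu q\le C\nu\rho .
\end{align*}
Next, $\chi'|r|\le\rho+\eta\,\xi^-\chi'\le2\rho$, and \eqref{conc} gives
$\ell(q)\le q\rho/\eta\le3\rho^2/\eta$. Dropping the negative term of $I_2$,
\[
I_2\le C\nu\chi'\big(|r|+\ell(q)\big)\le C\nu\Gamma .
\]
This proves \eqref{claim}.

\textit{Step 5. Conclusion.} Take $B'=2C$, with $C$ from \eqref{claim}. Lemma
\ref{barrier} gives $G_s\le w(s,D_s)$. Since $\int_0^1dr/\ell(r)=\infty$, both
$\eta$ and $\rho$ tend to $0$ uniformly on $[0,T]$ as $\eps\to0$. Then $q\to r^+$,
and we obtain
\[
G_s\le p(s)D_s^-+B\ell(D_s^+)\le B\ell(|D_s|).
\]
\eop

\noindent\textbf{Proof of Theorem \ref{uniq}.} Assumption (C1) implies (B), so a
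solution exists by Theorem \ref{exist}. For two solutions, Proposition
\ref{main} applied in both orders gives $|G|\le B\ell(|D|)$. This contains the
stated estimate. As $|G|\le2\Lambda$, it also gives $|G|\le H|D|^{4/5}$ for some
$H$. If $D_0=0$, Lemma \ref{yw} applies with $e=0$ and shows that $D=0$. Then
$G=0$, and $(Z,M)=(Z',M')$ by uniqueness for the BSDE. \eop

\subsection{The critical horizon}

We work in the setting of Theorem \ref{sharp}. Let $K$ bound $b$, $\sigma$ and
their derivatives, and put
\[
\beta(y,v):=b(y+v)-b(y),\qquad\varsigma(y,v):=\sigma(y+v)-\sigma(y).
\]
Suppose that $Y'$ and $G$ are bounded and that each is a constant plus a
stochastic integral with respect to $W$. Then $Y'$ and $Y=Y'+G$ are the backward
components of two trajectories, and
\begin{equation}\label{dd}
dD=\beta(Y',G)\,ds+\varsigma(Y',G)\,dW .
\end{equation}
The following lemma says that the drift can spread a logarithmically steep
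configuration into a Lipschitz one. It is proved in Appendix B.

\begin{lemma}\label{spread}
Let $\iota\in\{-1,1\}$ and $\iota b'(y)>\gamma>0$. There are $v_0\in(0,1)$ and
$C_*>0$ with the following property. Let $\tau\le T$ be a stopping time, and
suppose that, on some event of $\mathcal F_\tau$,
\begin{equation}\label{entry}
Y'_\tau=y,\qquad0<G_\tau\le v_0,\qquad
\iota D_\tau\ge\frac{C_*\,G_\tau}{\log(1/G_\tau)} .
\end{equation}
On this event, keep $Y'=y$ after $\tau$. Then $G$ can be continued as a
stochastic integral with values in $[0,1]$, in such a way that
$\iota D_T\ge\gamma(T-\tau)G_T$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{sharp}.} $(i)$ Assumption (C1) holds
because $|\sigma'|$ is bounded below on compact sets. In (C2) take
$\Theta=\{0\}$ and $k=K_x=K_y=0$. We may take $g=g_-$ if $\iota=1$, and $g=g_+$
if $\iota=-1$. The solution of \eqref{ric} is $h/(1-gh(T-s))$, so Theorem
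\ref{uniq} applies.

\smallskip
$(iii)$ Choose $\iota,y,\gamma$ with $\iota b'(y)>\gamma\ge1/(hT)$. Put $Y'=y$,
$X'_s=b(y)s+\sigma(y)W_s$ and
\[
\Phi(x):=y+\min(1,\,h|x-X'_T|).
\]
Then $(X',Y')$ is the solution started from $0$, so $J(0)=y$. For $v\le v_0$,
apply Lemma \ref{spread} with $\tau=0$, $G_0=v$ and
$D_0=x_v:=\iota C_*v/\log(1/v)$. We get a trajectory started from $x_v$ with
$Y_0=y+v$, $|Y|\le\Lambda$ and $Y_T\le\Phi(X_T)$. Compare it with the solution
started from $x_v$. Proposition \ref{main} gives $J(x_v)\ge y+v$. It remains to
note that $\ell(|x_v|)\sim C_*v$ as $v\to0$.

\smallskip
$(ii)$ It is enough to construct $Y'$ and $G$ as above with
\begin{equation}\label{goal}
D_0=0,\qquad G_0>0,\qquad0\le G_T\le h|D_T| .
\end{equation}
Indeed, both trajectories, started from $0$, then solve \eqref{eq} for
\[
\Phi(x):=Y'_T+\min(G_T,\,h|x-X'_T|)\in\Lip_T(h).
\]
Choose $\gamma>0$, $y_+$, $y_-$ and $t_0>0$ such that $\pm b'(y_\pm)>\gamma$ and
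$h\gamma(T-2t_0)\ge1$. Let $v_0$ and $C_*$ be valid in Lemma \ref{spread} for
both signs. Fix $y_0\in\R$, let $\kappa$ be the minimum of $|\sigma'|$ on
$[y_0,y_0+1]$, and put
\[
c_1:=\min\Big(\frac{\kappa^2}{32C_*},\frac{3\kappa^2}{8Kt_0}\Big),\qquad
a(s):=c_1(t_0-s),\qquad
G_0:=\frac{v_0}4\exp\Big(-\frac{\kappa^2}{4c_1a(0)}\Big).
\]
The construction has three stages. Whenever $G$ reaches $0$ we freeze $G$ and
$Y'$, and the last condition of \eqref{goal} is then trivially satisfied.

\textit{Stage 1. Separating the forward components.} Keep $Y'=y_0$, and solve
\eqref{dd} together with
\[
dG=\frac{D}{a^2G}\,\varsigma(y_0,G)\,dW
\]
up to the exit time $\tau_1$ from $\{s<t_0,\ 0<G<1,\ |D|<aG/2\}$. The
coefficients are locally Lipschitz there. Before $\tau_1$, the process
$Q:=G^2-D^2/a^2$ lies in $[\frac34G^2,G^2]$. By It\^o's formula its martingale
part vanishes, and
\[
\dot Q=-\frac{\varsigma^2}{a^2G^2}\,Q-\frac{2D\beta}{a^2}-\frac{2c_1D^2}{a^3}.
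\]
We have $\kappa G\le|\varsigma|\le KG$, $|\beta|\le KG$ and
$a\le3\kappa^2/(8K)$. Therefore
\[
-\frac C{a^2}\,Q\le\dot Q\le\Big(-\frac{\kappa^2}{a^2}+\frac{4K}{3a}\Big)Q
\le-\frac{\kappa^2}{2a^2}\,Q .
\]
The left inequality shows that $G$ does not reach $0$ before $t_0$. The function
$1/(c_1a)$ is a primitive of $a^{-2}$, so the right inequality gives
\begin{equation}\label{pinch}
2G_s\le v_0\exp\Big(-\frac{\kappa^2}{4c_1a(s)}\Big),\qquad s<\tau_1 .
\end{equation}
If $\tau_1=t_0$, then $G_{t_0}=0$. Otherwise $|D|=aG/2>0$ at $\tau_1$, and
\eqref{pinch} yields
\begin{equation}\label{exit}
\frac{|D_{\tau_1}|}2=\frac{a(\tau_1)}8\,2G_{\tau_1}
\ge\frac{C_*\,2G_{\tau_1}}{\log(1/(2G_{\tau_1}))} .
\end{equation}

\textit{Stage 2. Moving $Y'$ to a point where $b'$ has the sign of $D$.} On
$\{\tau_1<t_0\}$ let $\iota$ be the sign of $D_{\tau_1}$, and put
$\Delta_s:=\iota D_s-|D_{\tau_1}|/2$. Solve \eqref{dd} together with
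\[
G=(1+\zeta)G_{\tau_1},\qquad Y'=y_0+\zeta\,(y_\iota-y_0),\qquad
d\zeta=\Big(\frac1\Delta+\frac1{2t_0-s}\Big)dW,\quad\zeta_{\tau_1}=0,
\]
up to the exit time $\tau_2$ from $\{s<2t_0,\ \Delta>0,\ |\zeta|<1\}$. The local
martingale $\zeta$ is bounded, so its quadratic variation is finite. Hence
\[
\int_{\tau_1}^{\tau_2}\big(\Delta_s^{-2}+(2t_0-s)^{-2}\big)\,ds<\infty
\quad\text{a.s.}
\]
This forces $\tau_2<2t_0$. Since $\Delta$ has bounded drift and diffusion
coefficients, it also implies, by It\^o's formula, that $\log\Delta$ has a finite
limit at $\tau_2$. Thus $|\zeta_{\tau_2}|=1$. If $\zeta_{\tau_2}=-1$, then
$G_{\tau_2}=0$. If $\zeta_{\tau_2}=1$, then $Y'_{\tau_2}=y_\iota$,
$G_{\tau_2}=2G_{\tau_1}$ and $\iota D_{\tau_2}>|D_{\tau_1}|/2$. In this case
\eqref{entry} holds at $\tau_2$, by \eqref{pinch} and \eqref{exit}.

\textit{Stage 3. Spreading.} On $\{\zeta_{\tau_2}=1\}$ apply Lemma \ref{spread},
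separately for the two values of $\iota$. It gives
$|D_T|\ge\gamma(T-2t_0)G_T\ge G_T/h$.

The processes $Y'$ and $G$ so obtained are bounded stochastic integrals, up to
their initial values, and \eqref{goal} holds. \eop

\subsection{The example with a non degenerate diffusion}

\noindent\textbf{Proof of Theorem \ref{gap}.} The data are bounded, Lipschitz
and continuous in $u$, and $\sigma\ge1-3T|\eps|>0$. The convexity assumption (H)
of \cite{BKMM} concerns the set of points $(\sigma^2,w\sigma^2,b,f)$, where $u$
ranges over $\mathbb U$ and $w$ over an interval. Here this set is a product of
intervals, hence convex. We have $0\le f\le2$ and $\min_uf=0$. So $V\equiv0$
solves \eqref{hjb}, and all costs are nonnegative. The control
$u_s=(\cos n(x+W_s),\sin n(x+W_s))$ has the solution $X=x+W$, $Y=0$.

If $\eps\neq0$, then (C) holds for every control, with $\kappa=|\eps|$ and
$g=0$. Assertion $(i)$ follows from Theorem \ref{uniq}.

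Let $\eps=0$. The null control has the single cost $T$. Fix any control $u$. We
must find a solution with $Y_0\ge T-4/\sqrt n$. Put
\[
F(x,u):=x-\tfrac1n(u^1\sin nx-u^2\cos nx),\qquad\text{so that }\partial_xF=f .
\]
On the set $\mathcal A$ of processes $\xi_s=\int_0^s\dot\xi_r\,dr$ with
$\dot\xi\in\mathcal H^2$, consider
\[
I(\xi):=\E\int_0^T\Big(F(x+W_s+\xi_s,u_s)-\tfrac12\dot\xi_s^2\Big)ds .
\]
As $F$ is Lipschitz, $I(\xi)\le C-\frac14\|\dot\xi\|^2_{\mathcal H^2}$. Put
$\delta(\xi):=\sup I-I(\xi)\ge0$.

We first show that $I$ has a maximizer, by a lattice argument in the spirit of
\cite{To}. The set $\mathcal A$ is stable under $\vee$ and $\wedge$, and
$I(\xi\vee\xi')+I(\xi\wedge\xi')=I(\xi)+I(\xi')$. Hence
$\delta(\xi\vee\xi')\le\delta(\xi)+\delta(\xi')$. Consider a monotone sequence
in $\mathcal A$ along which $\delta$ is bounded. Its derivatives are bounded in
$\mathcal H^2$. So the sequence converges in $L^2(ds\otimes d\mathbb P)$, and the
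derivatives converge weakly along a subsequence. The limit thus has a version in
$\mathcal A$, at which $\delta$ is at most its upper limit along the sequence.
Now choose $\xi^j$ with $\delta(\xi^j)\le2^{-j}$. Then
$\delta(\sup_{j\ge i}\xi^j)\le2^{1-i}$, and $\xi:=\inf_i\sup_{j\ge i}\xi^j$ is a
maximizer.

Let $X=x+W+\xi$, and let $Y$ be the c\`adl\`ag version of
\[
Y_s=\E\Big[\int_s^Tf(X_r,u_r)\,dr\,\Big|\,\mathcal F_s\Big]\in[0,2T].
\]
The first order condition for $I$ is $\dot\xi=Y=b(Y)$. The Kunita--Watanabe
decomposition provides $Z$ and $M$, and we have a solution of \eqref{eq}.

It remains to bound its cost. Let $\tau=2/\sqrt n<T$ and $A\in\mathcal F_0$.
Compare $\xi$ with
\[
\tilde\xi_s:=\xi_s+\frac{2\pi}n\,\frac{s\wedge\tau}\tau\,1_A .
\]
The function $F(x,u)-x$ is bounded by $1/n$ and has period $2\pi/n$ in $x$. Its
contribution to $I$ is therefore unchanged after time $\tau$, and
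\[
0\ge I(\tilde\xi)-I(\xi)\ge\E\Big[1_A\Big(\frac{2\pi}{n\tau}
\int_0^\tau(T-s-Y_s)\,ds-\frac{2\pi^2}{n^2\tau}-\frac{2\tau}n\Big)\Big].
\]
Since $f\ge0$, we have $\E[Y_s|\mathcal F_0]\le Y_0$. As $A$ is arbitrary,
\[
Y_0\ge T-\frac\tau2-\frac\pi{n\tau}-\frac\tau\pi
=T-\frac{1+\pi/2+2/\pi}{\sqrt n}\ge T-\frac4{\sqrt n}\quad\text{a.s.}
\]
\eop

\begin{remark}
$(i)$ By Theorem \ref{gap}, the assumptions of \cite{BKMM} do not make the cost
single-valued, even at an optimal control. Under those assumptions, optimality
has to be read as a property of a control together with one of its solutions.
In the example, the value over the controls with a single cost jumps at
$\eps=0$.

$(ii)$ Theorem \ref{uniq} does not extend as it stands to a vector forward
component. Take \eqref{ex} with $\eps=0$, and add a coordinate
$dX^2=(1+b(Y)/(4T))\,dW^2$ on which the costs do not depend. The diffusion
matrix then satisfies (C1), and the drift is nondecreasing in $y$, but Theorem
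\ref{gap} $(ii)$ still applies.

$(iii)$ The terminal functions in Theorem \ref{sharp} $(ii)$ and $(iii)$ are
random, and the case $hT\min(g_+,g_-)=1$ is not decided. We do not know whether
(C1) can be weakened to (B) in Theorem \ref{uniq}.
\end{remark}

\section{Appendix}

\subsection*{Appendix A: Short time intervals}

\textbf{Proof of Lemma \ref{short}.} $(i)$ Take $c_0\le\min(1,1/(16C_0))$. For
$\eps>0$ put
\[
P(s):=N+16C_0N^2(t_1-s)\in[N,2N],\qquad
\eta(s):=\eps\,e^{8C_0^2N^2(t_1-s)},
\]
and let $w=P\phi$ with $\phi=\sqrt{r^2+\eta^2}$. Then
$G_{t_1}\le N|D_{t_1}|\le w(t_1,D_{t_1})$. Since $|r|\le w$, the three
quantities in \eqref{lin} are at most $2C_0w$ at $v=w$. Moreover $|w_r|\le P$
and $w_{rr}=P\eta^2/\phi^3$. Hence
\[
\mathcal Lw\le(\dot P+2C_0P+2C_0P^2)\,\phi
+\frac{P\eta}\phi\,(\dot\eta+2C_0^2P^2\eta)\le0 .
\]
Apply Lemma \ref{barrier} and let $\eps\to0$.

$(ii)$ Given $y\in\mathcal S^2$, solve the forward equation with $y$ in place of
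$Y$. Then solve the BSDE with this $X$ and with terminal value $\Psi(X_{t_1})$.
The usual $L^2$ estimates give, with constants depending only on $K$,
\[
\E\sup|Y-Y'|^2\le CN^2\,\E\sup|X-X'|^2\le C^2N^2(t_1-t_0)\,\E\sup|y-y'|^2 .
\]
So $y\mapsto Y$ is a contraction if $c_0$ is small. Its fixed point is bounded,
because $\Psi$ and $f$ are.

For rational $x$, let $S_{t,t_1}\Psi(x)$ be the initial value of the backward
component of the trajectory started from $x$ at time $t$. By $(i)$, outside a
null set this function is $2N$-Lipschitz, and we extend it to $\R$ by
continuity. For any trajectory with $Y_{t_1}=\Psi(X_{t_1})$, assertion $(i)$ also
gives $|Y_t-S_{t,t_1}\Psi(x)|\le2N|X_t-x|$ a.s.\ for all rational $x$. Hence
$Y_t=S_{t,t_1}\Psi(X_t)$. \eop

\subsection*{Appendix B: Spreading by the drift}

\textbf{Proof of Lemma \ref{spread}.} Changing the signs of $b$, $\sigma$ and
$D$, we may assume $\iota=1$. Choose $\delta>0$ and $v_1\in(0,1)$ such that
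$\beta(y,v)\ge(\gamma+\delta)v$ on $[0,v_1]$. For $0\le v<v_1$ set
\[
j(v):=\frac{K^2}{2\delta}\int_0^v\frac{dr}{\log(v_1/r)} .
\]
Then $vj''=2\delta K^{-2}j'^2$ on $(0,v_1)$, and $j(v)\to\infty$ as $v\to v_1$.
Put $v_0:=v_1^2$ and $C_*:=K^2/\delta$. For $v\le v_0$ we have
$j(v)\le C_*v/\log(1/v)$, so \eqref{entry} gives $D_\tau\ge j(G_\tau)$.

After $\tau$, solve
\[
dG_s=\frac{\varsigma(y,G_s)}{\gamma(s-\tau)+j'(G_s)}\,dW_s
\]
until $G$ leaves $(0,v_1)$. The coefficient is locally Lipschitz on this
interval. By It\^o's formula, the process $D_s-\gamma(s-\tau)G_s-j(G_s)$ has no
martingale part, and its derivative is
\[
\beta(y,G)-\gamma G-\frac{\varsigma(y,G)^2j''(G)}{2(\gamma(s-\tau)+j'(G))^2}
\ge\delta G-\frac{K^2G^2j''(G)}{2j'(G)^2}=0 .
\]
Thus $D_s\ge\gamma(s-\tau)G_s+j(G_s)$. In particular $G$ cannot reach $v_1$. If
it reaches $0$ we keep it there. Then $D$ stays constant, and the inequality
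persists. Taking $s=T$ proves the lemma. \eop

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews, J. Clutterbuck, Lipschitz bounds for solutions of
quasilinear parabolic equations in one space variable. \emph{J. Differential
Equations} 246 (2009).

\bibitem{An} F. Antonelli, Backward-forward stochastic differential equations.
\emph{Ann. Appl. Probab.} 3 (1993).

\bibitem{AH} F. Antonelli, S. Hamad\`ene, Existence of the solutions of
backward-forward SDE's with continuous monotone coefficients. \emph{Statist.
Probab. Lett.} 76 (2006).

\bibitem{BGM} K. Bahlali, B. Gherbal, B. Mezerdi, Existence of optimal controls
for systems driven by FBSDEs. \emph{Systems Control Lett.} 60 (2011).

\bibitem{BKMM} K. Bahlali, O. Kebiri, B. Mezerdi, A. Mtiraoui, Existence of an
optimal control for a coupled FBSDE with a non degenerate diffusion coefficient.
arXiv:1702.00194.

\bibitem{BLRT} R. Buckdahn, B. Labed, C. Rainer, L. Tamer, Existence of an
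optimal control for stochastic control systems with nonlinear cost functional.
\emph{Stochastics} 82 (2010); arXiv:0902.2693.

\bibitem{De} F. Delarue, On the existence and uniqueness of solutions to FBSDEs
in a non-degenerate case. \emph{Stochastic Process. Appl.} 99 (2002).

\bibitem{EPQ} N. El Karoui, S. Peng, M.-C. Quenez, Backward stochastic
differential equations in finance. \emph{Math. Finance} 7 (1997).

\bibitem{FI} A. Fromm, P. Imkeller, Existence, uniqueness and regularity of
decoupling fields to multidimensional fully coupled FBSDEs. arXiv:1310.0499.

\bibitem{HRT} K. Hu, Z. Ren, N. Touzi, On path-dependent multidimensional
forward-backward SDEs. arXiv:2201.05016.

\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic
differential equations. \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{HL} T. Hua, P. Luo, A unified approach to global solvability for FBSDEs
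with diagonal generators. arXiv:2211.00913.

\bibitem{LS} J.-P. Lepeltier, J. San Mart\'{\i}n, Backward stochastic
differential equations with continuous coefficient. \emph{Statist. Probab.
Lett.} 32 (1997).

\bibitem{LW} J. Li, Q. Wei, Optimal control problems of fully coupled FBSDEs and
viscosity solutions of Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control
Optim.} 52 (2014); arXiv:1302.0935.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of
forward-backward SDEs: a unified approach. \emph{Ann. Appl. Probab.} 25 (2015),
2168--2214.

\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic
differential equations and applications to optimal control. \emph{SIAM J.
Control Optim.} 37 (1999).

\bibitem{To} D. M. Topkis, Minimizing a submodular function on a lattice.
\emph{Oper. Res.} 26 (1978).

\bibitem{Ts} T. Tsuchiya, Fully coupled drift-less forward and backward
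stochastic differential equations in a degenerate case. arXiv:2112.12257.

\bibitem{YW} T. Yamada, S. Watanabe, On the uniqueness of solutions of
stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971).

\bibitem{Zh} J. Zhang, The wellposedness of FBSDEs. \emph{Discrete Contin. Dyn.
Syst. Ser. B} 6 (2006).

\end{thebibliography}

\end{document}
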